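# When do nonlocal Kramers–Moyal coefficients determine a stochastic dynamical system? Sharp thresholds for the stability indices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nonlocal Kramers–Moyal formulas of Li and Duan recover the coefficients of a stochastic differential equation with independent stable noises from short-time statistics. We ask whether these statistics also determine the process. The drift is $C^1$, the diffusion matrix is $C^2$ and possibly degenerate, and the Lévy noise intensity is diagonal, positive and continuous. For strictly stable noises, the answer depends on the gap $1/\alpha_{\min}-1/\alpha_{\max}$. The process is determined if the gap is at most $1/2$. With additive Brownian noise, it is determined if the gap is at most $1$. Both constants are optimal. For the indices $0.5$ and $1.5$, we construct two planar strong Markov processes that have the same Kramers–Moyal coefficients at every point and different laws from every starting point. The positive results follow from a maximal $L^p$ estimate that allows a supercritical drift and a degenerate diffusion.

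## 1 Introduction

Stochastic differential equations (SDEs) with stable Lévy noise model systems subject to abrupt, heavy-tailed perturbations. When the variables of a system receive noise from unrelated sources, each may have its own stability index and its own state-dependent intensity.

Li and Duan [1] showed how to recover such an equation from data. Their nonlocal Kramers–Moyal formulas express the drift $b$, the diffusion matrix $a$, the jump measure and the intensity $\sigma$ as short-time limits. They assume that $b\in C^1$, that $a\in C^2$, and that $\sigma$ is diagonal, positive and continuous. To use the recovered equation for prediction, one needs a converse: do these limits determine the law of the process? This amounts to uniqueness in law for that class of equations.

For nondegenerate $a$, uniqueness is classical [2]. For $a=0$ and $b=0$, Bass and Chen [3] proved it for symmetric noises with a common index and a continuous invertible matrix $\sigma$. Chaker [4] allowed different indices when $\sigma$ is diagonal.

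A drift is not a lower-order perturbation once some index is below one. For a single index, this supercritical case is treated in [5, 6] with more regular jump coefficients. For different indices, the closest result is due to Kulczycki, Kulyk and Ryznar [7]. They take $a=0$ and symmetric noises, and allow nondiagonal $\sigma$. Their hypotheses include $\eta$-Hölder continuity of $\sigma$ and $\nabla b$, with
$$\alpha_{\max}/\alpha_{\min}<1+\eta,\qquad 1/\alpha_{\min}-1/\alpha_{\max}<\eta .$$
The Peano-type counterexamples in [8, 9] use non-Lipschitz drifts. None of these results settles the question for the class in [1].

Our contributions are the following.

- **Determinacy.** We prove uniqueness for merely continuous $\sigma$ when $1/\alpha_{\min}-1/\alpha_{\max}\le1/2$. For constant $a$ the bound is $1$, and it is needed only for pairs of coordinates coupled by the drift.
- **Sharpness.** Neither constant can be increased. In particular, a $C^1$ drift can destroy uniqueness for a uniformly elliptic, diagonal, Hölder continuous noise. This happens for the indices used in the experiments of [1].

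Section 2 states the results. Section 3 presents the two tools, Section 4 constructs the counterexamples, and Section 5 discusses consequences and limitations. The proofs are in the appendices.

## 2 Determinacy of nonlocal Kramers–Moyal coefficients

Consider the equation in $\mathbb R^n$
$$dx(t)=b(x(t))\,dt+\Lambda(x(t))\,dB_t+\sigma(x(t-))\,dL_t. \tag{1}$$
The Brownian motion $B$ and the components $L_1,\dots,L_n$ are independent. Each $L_i$ is strictly $\alpha_i$-stable, $0<\alpha_i<2$, with jump measure
$$\nu_i(dy)=\tfrac12C_{\alpha_i}(1+\beta_i\operatorname{sgn}y)|y|^{-1-\alpha_i}dy .$$
Here $C_{\alpha_i}>0$ is a fixed normalization and $\beta_i\in[-1,1]$. Strict stability forces $\beta_i=0$ if $\alpha_i=1$.

Throughout, $b$ is locally Lipschitz, $a=\Lambda\Lambda^T\in C^2$, and $\sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_n)$ with each $\sigma_i$ continuous and positive. A solution means a weak solution defined for all times. The generator is
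$$\mathcal L=b\cdot\nabla+\tfrac12a:\nabla^2+\sum_ic_iA_i,\qquad c_i=\sigma_i^{\alpha_i},$$
where $A_i$ is the generator of $L_i$ acting on $x_i$.

Let $\Gamma=[-\varepsilon,\varepsilon]^n$, $x(0)=z$ and $\xi(t)=x(t)-z$. The nonlocal Kramers–Moyal formulas of [1] read
$$
\begin{aligned}
\lim_{t\to0}t^{-1}\mathbb P\{\xi_i(t)\in I\}&=c_i(z)\nu_i(I),\\
\lim_{t\to0}t^{-1}\mathbb E[\xi_i(t);\,\xi(t)\in\Gamma]&=b_i(z)+c_i(z)C_{\alpha_i}\beta_i\frac{\varepsilon^{1-\alpha_i}}{1-\alpha_i},\\
\lim_{t\to0}t^{-1}\mathbb E[\xi_i(t)\xi_j(t);\,\xi(t)\in\Gamma]&=a_{ij}(z)+\delta_{ij}c_i(z)C_{\alpha_i}\frac{\varepsilon^{2-\alpha_i}}{2-\alpha_i}.
\end{aligned}\tag{2}
$$
The interval $I$ is at positive distance from $0$, and the term containing $\beta_i$ is absent if $\alpha_i=1$. We call these limits the *Kramers–Moyal coefficients*. Put
$$\kappa_i=1/\alpha_i,\qquad \overline\kappa=\max_i\kappa_i,\qquad\underline\kappa=\min_i\kappa_i,\qquad \operatorname{gap}=\overline\kappa-\underline\kappa .$$

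**Theorem 1** (Determinacy). *Assume one of the following conditions.*

1) *The matrix $a$ is constant, and $b_i$ does not depend on $x_j$ whenever $\kappa_i>1+\kappa_j$.*
2) *$\operatorname{gap}\le1/2$.*

*Then any two solutions of (1) with the same initial distribution have the same law.*

The thresholds come from a comparison of scales. In time $t$, the noise moves $x_j$ by about $t^{\kappa_j}$. This changes $x_i$ by $t^{1+\kappa_j}$ through the drift and by $t^{1/2+\kappa_j}$ through the Brownian term. The hypotheses keep both effects within the range $t^{\kappa_i}$ of the noise acting on $x_i$ itself.

**Theorem 2** (Indeterminacy caused by the drift). *Let $n=2$, $a=0$ and $\kappa_1>1+s\kappa_2$ for an integer $s\ge1$. There are a drift $b=(b_1(x_2),0)$ with $b_1\in C_c^s(\mathbb R)$ and Hölder continuous intensities, bounded above and away from zero, for which (1) has two strong Markov families of solutions $x^+$ and $x^-$ with the following properties.*

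1) *From the origin, almost surely $x_1^-(t)<0<x_1^+(t)$ for all small $t>0$.*
2) *If $\alpha_2>1$, the laws of $x^+$ and $x^-$ differ for every starting point.*
3) *Each of $x^\pm$, started at the origin, is a limit in law of solutions with the same drift and with smooth intensities that converge uniformly to $\sigma$.*

**Theorem 3** (Indeterminacy caused by the diffusion). *For every $h>1/2$ there is a four-dimensional system with $\operatorname{gap}=h$ that has two mutually singular solutions from the origin. It has $b=0$, $a\in C_b^2$, and continuous intensities bounded above and away from zero.*

Call a system with bounded coefficients *determinate* if, for every starting point, all solutions of bounded systems (1) with the same Kramers–Moyal coefficients have one and the same law.

**Corollary 4** (Sharp thresholds). *Consider systems with bounded coefficients and $b\in C^1$.*

1) *All systems with $\operatorname{gap}\le h$ are determinate if and only if $h\le1/2$.*
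2) *Fix $n$ and the parameters $\alpha_i,\beta_i$. All systems with these parameters and constant $a$ are determinate if and only if $\operatorname{gap}\le1$.*
3) *Suppose uniformly bounded continuous coefficients converge locally uniformly to those of a determinate system with the same noise. Then any corresponding solutions from a fixed point converge in law to its solution.*

Theorems 1, 2 and 3 are proved in Appendices C, D and E, and Corollary 4 in Appendix F.

## 3 Methods

### 3.1 A resolvent estimate

The perturbation method of Stroock and Varadhan [10] requires an $L^p$ bound for $A_iu$. Here only the intensities can be frozen, because the jump part does not in general control $\nabla u$ or $\nabla^2u$. We therefore keep $b$ and $a$ variable.

**Assumption 1.** The $c_i\ge1$ are constants, and one of the two conditions of Theorem 1 holds.

**Assumption 2.** The coefficients $b$ and $a$ are bounded, with $|\nabla b|\le\eta$ and $|\nabla^2a|\le\eta$.

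**Theorem 5** (Maximal regularity of the jump part). *Let $\max(2,\sum_i\kappa_i)<p<\infty$. There are $\eta>0$ and $C_*$, depending only on $p$, $n$ and the $\alpha_i,\beta_i$, with the following property. Suppose Assumptions 1 and 2 hold, $b,a\in C_b^\infty$, and $a$ is uniformly positive definite. Then for $\lambda\ge1$ and $u\in\bigcap_mW^{m,p}$,*
$$\|u\|_\infty+\sum_i\|A_iu\|_p\le C_*\|(\lambda-\mathcal L)u\|_p. \tag{3}$$

The constants do not depend on the ellipticity or the higher derivatives, so those hypotheses can be removed by approximation. The smallness of $\eta$ will be arranged by an anisotropic rescaling.

The proof is in Appendix B. Littlewood–Paley decompositions and commutators were used for supercritical drifts in [5], where they give Besov estimates. A merely continuous intensity requires an estimate in $L^p$ itself. We obtain it from a pointwise inequality for local energies and the maximal ergodic theorem.

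### 3.2 Time change and extremal solutions

Write $[v]^\theta=|v|^\theta\operatorname{sgn}v$. Let $b_1(w)$ and $G(y,w)$ be uniformly continuous, with $|b_1|\le1$ and $|G|\le1/2$. Set
$$g(y,w)=[b_1(w)]^\theta G(y,w),\qquad \sigma_i=(1+g)^{-\kappa_i},\quad i=1,2. \tag{4}$$
With $b=(b_1(x_2),0)$ and $a=0$, we have $(1+g)\mathcal L=(1+g)b_1\partial_1+A_1+A_2$. This is the generator of the system
$$W_t=W_0+L_{2,t},\qquad Y_t=Y_0+N_t+\int_0^tG(Y_v,W_v)\,dJ_v, \tag{5}$$
where
$$N_t=L_{1,t}+\int_0^tb_1(W_v)\,dv,\qquad J_t=\int_0^t|b_1(W_v)|^{1+\theta}dv .$$
The clock $\int_0^t(1+g)(Y_v,W_v)\,dv$ defines an invertible time change on path space. It maps solutions of (5) to solutions of (1), and it preserves the strong Markov property.

Equation (5) is a scalar ordinary differential equation for $Y-N$. Choose Lipschitz functions $G_j^-\le G\le G_j^+$ that converge uniformly to $G$, and let $Y_j^\pm$ be the corresponding solutions. By comparison, $Y_j^+$ dominates every subsolution of (5). By the Arzelà–Ascoli theorem, $Y_j^+$ therefore converges to the maximal solution $Y^+$. Likewise $Y_j^-$ converges to the minimal solution $Y^-$.

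Both limits are adapted and measurable in the starting point. An extremal solution remains extremal when restarted, so $(Y^\pm,W)$ are strong Markov. We define $x^\pm$ as their time changes.

## 4 Examples

Fix an even $\chi\in C_c^\infty(\mathbb R)$ with $1_{[-1,1]}\le\chi\le1_{[-2,2]}$.

**Example 1** (The system of Theorem 2). Write $\alpha=\alpha_2$. Choose $m>0$ so small that
$$\mu=s(1+2m),\qquad D=\alpha+\mu<\alpha\kappa_1 .$$
Put $\gamma=\frac14\min(m\alpha/4,\ \alpha\kappa_1-D)$. Let $\varpi:\mathbb R\to[-1,1]$ be Lipschitz and $4$-periodic, with $\varpi(y)=y$ on $[-1,1]$. For a small $\theta>0$, use (4) with
$$b_1(w)=\chi(2w)|w|^\mu\sin(|w|^{-m}),$$
$$G(y,w)=\tfrac12\Big[\varpi(y)\big(|\varpi(y)|-\min(|w|,1)^{D+\gamma}\big)\Big]^\theta .$$
Since $\mu>s(1+m)$, we have $b_1\in C_c^s$. The intensities are $\theta$-Hölder.

The oscillations of $b_1$ would normally average out. The intensity slows the process during one phase of the oscillation and speeds it up during the other, which leaves an effective drift that is only Hölder continuous. This drift points towards $x_1=0$ inside the cusp $|x_1|<|x_2|^{D+\gamma}$ and away from it outside. When $\alpha_2>1$, paths can follow the cusp into the origin and then leave on either side.

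The Maier–Stein experiment in [1] has $(\alpha_1,\alpha_2)=(0.5,1.5)$, so its gap is $4/3$. That particular system has smooth coefficients and is not a counterexample. With the same noise, however, Example 1 applies with $b_1(x_2)=|x_2|^{7/5}\sin(|x_2|^{-1/5})$ near zero.

**Example 2** (The system of Theorem 3). Let $\kappa_1=\kappa_2=2+h$, $\alpha_3=\alpha_4=1/2$ and $\beta_3=\beta_4=1$. Put $S=x_3+x_4$ and $Z=x_3-x_4$. Since $h>1/2$, we can choose $m>0$ and $Q$ with
$$\tfrac54(1+m)(1+4m)<Q<\kappa_1/2. \tag{6}$$
For $k\ge k_0$, with $k_0$ large, set
$$r_k=e^{-(1+m)^k},\qquad s_k=r_k^{1+2m},\qquad \ell_k=k^{-8}r_k^{1+4m},\qquad d_k(Z)=\operatorname{dist}(Z,s_k\mathbb Z).$$
Take $\zeta_k\in C_c^\infty((r_{k+1},r_k))$ with values in $[0,1]$, equal to $1$ on $[2r_{k+1},r_k/2]$, and with $|\zeta_k^{(j)}|\le Cr_{k+1}^{-j}$ for $j\le2$. Take a continuous $s_k$-periodic $\psi_k$ with $|\psi_k|\le1$ and $\psi_k(Z)=-\operatorname{sgn}Z$ for $\ell_k\le|Z|\le s_k/4$. Let $\iota(k)=1$ for odd $k$ and $\iota(k)=2$ for even $k$. Define
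$$f_k=\frac{\ell_k}{k}\zeta_k(S)\chi\Big(\frac{d_k(Z)}{2\ell_k}\Big),\qquad \Lambda=\operatorname{diag}\Big(\sum_{k\text{ odd}}f_k,\sum_{k\text{ even}}f_k,0,0\Big),$$
$$g=\sum_k\frac{\zeta_k(S)\psi_k(Z)}{k}\Big(1-\chi\big(x_{\iota(k+1)}/r_k^Q\big)\Big),\qquad \sigma=\operatorname{diag}\big(1,1,(1+g)^2,(1-g)^2\big).$$
The summands have disjoint supports, and $\|f_k^2\|_{C^2}\le Ck^{-2}$. Hence $a\in C_b^2$ and $\sigma$ is continuous.

The increasing process $S$ passes through stage $k+1$ before stage $k$. If Brownian noise displaces $x_{\iota(k+1)}$ during stage $k+1$, the jumps of $Z$ acquire a bias of size $1/k$ during stage $k$. The bias lets $Z$ find the support of $f_k$, which it would otherwise miss, and this produces the next displacement. Changing a hitting exponent by a small change of the coefficients is an idea from Gilbarg and Serrin [11].

## 5 Discussion

The formulas (2) always identify the coefficients. Whether the coefficients identify the dynamics depends on the stability indices.

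- Under the conditions of Theorem 1, uniformly consistent estimates of the coefficients give consistent predictions, with no modulus of continuity required of $\sigma$. This includes every system with a common index and every system whose indices are all at least one.
- Above the drift threshold, two smooth models can have arbitrarily close coefficients while their laws stay a fixed distance apart.
- With additive Brownian noise, only a direct influence of $x_j$ on $b_i$ with $\kappa_i>1+\kappa_j$ can cause failure.

Some questions remain open.

- Theorem 3 shows that $1/2$ is the best bound in terms of the gap alone. It does not classify every index vector with gap in $(1/2,1]$ when $a$ is variable.
- We have not found the Hölder exponent of $\sigma$ that restores uniqueness above the thresholds.
- Skewed noise of index one is not covered.

## Appendix A. Stable processes and martingale problems

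A strictly $\alpha$-stable process and its density $p_t$ satisfy [12, 13]
$$\mathbb P\Big(\sup_{v\le t}|L_v|>r\Big)\le Ctr^{-\alpha},\qquad \|p_t\|_\infty+\|p_t'\|_1\le Ct^{-1/\alpha}. \tag{7}$$
The density is positive on at least a half-line, and on all of $\mathbb R$ if $\alpha>1$. For a $1/2$-stable subordinator, we also have $\mathbb P(L_t\le r)\le Cr^{1/2}/t$.

If $\alpha>1$, the hitting time $T_0$ of zero satisfies $\mathbb E_we^{-\lambda T_0}=u_\lambda(-w)/u_\lambda(0)$, where $u_\lambda$ is the resolvent density [12, Ch. II]. Scaling gives $u_\lambda(0)=c\lambda^{1/\alpha-1}$. Fourier inversion gives
$$|u_\lambda(0)-u_\lambda(\pm1)|\le C\int|1-e^{i\xi}|\,|\xi|^{-\alpha}d\xi<\infty .$$
Taking $\lambda=1/t$, we obtain
$$\mathbb P_{\pm1}(T_0>t)\le Ct^{1/\alpha-1}. \tag{8}$$

We use the following standard facts for bounded continuous coefficients [2], [14, Ch. 4], [15].

- Weak solutions of (1) are the same as solutions of the martingale problem for $\mathcal L$.
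- Solutions exist, and a stopped solution can be continued.
- Along uniformly bounded, locally uniformly convergent coefficients, solutions from a fixed point are tight, and their limit points solve the limiting problem.
- Uniqueness of one-dimensional distributions for every initial law implies uniqueness in law.
- Uniqueness holds if, near each point, $\mathcal L$ agrees with an operator whose martingale problem is well posed.

## Appendix B. Proof of Theorem 5

Constants in this appendix depend only on $p,n,\alpha_i,\beta_i$. Let $f=(\lambda-\mathcal L)u$ and $\Lambda=a^{1/2}$. By [10, Thm. 5.2.3], $|\nabla\Lambda|\le C\sqrt\eta$.

**Step 1. Decomposition.** Put $\delta_ky=(2^{-k\kappa_i}y_i)_i$ and $\langle y\rangle=(1+|y|^2)^{1/2}$. For a kernel $\phi$, write
$$\phi_k*v(x)=\int\phi(y)v(x-\delta_ky)\,dy .$$
Let $\Pi_k$ be the Fourier multiplier $\prod_i\chi(2^{-k\kappa_i}\xi_i)$. Set $\Delta_0=\Pi_0$ and $\Delta_k=\Pi_k-\Pi_{k-1}$. Then $\Delta_k=\varphi_k*$ for a Schwartz kernel $\varphi$, with a different kernel when $k=0$. Write $u_k=\Delta_ku$ and $f_k=\Delta_kf$.

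Let $\mathcal M$ be the composition of the $n$ one-dimensional Hardy–Littlewood maximal operators. If $|\phi(y)|\le C\prod_i\langle y_i\rangle^{-1-\epsilon}$, then $|\phi_k*v|\le C\mathcal Mv$. We use the anisotropic Littlewood–Paley theorem and the Fefferman–Stein inequality [16, 17]:
$$\|(\Delta_kv)_k\|_{L^p(\ell^2)}\asymp\|v\|_p,\qquad \|(\mathcal Mv_k)_k\|_{L^p(\ell^2)}\le C\|(v_k)_k\|_{L^p(\ell^2)} .$$

We have $u_k=\phi_k*u_k$ for a fixed product Schwartz kernel $\phi$. Hence
$$|\partial_iu_k|\le C2^{k\kappa_i}\mathcal Mu_k,\qquad|\nabla^2u_k|\le C2^{2k\overline\kappa}\mathcal Mu_k,\qquad|A_iu_k|\le C2^k\mathcal Mu_k,$$
and $\|u_k\|_\infty\le C2^{k\sum_i\kappa_i/p}\|u_k\|_p$. The left side of (3) is therefore at most $C\mathcal N$, where
$$\mathcal N=\|(2^ku_k)_k\|_{L^p(\ell^2)}<\infty .$$
It remains to prove $\mathcal N\le C\|f\|_p$.

**Step 2. Local energies.** Let $\omega(y)=\langle y\rangle^{-2n-4}$, and define
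$$e_k(x)=\int u_k(x+\delta_ky)^2\omega(y)\,dy,\qquad d_k(x)=\int|\Lambda(x)\nabla u_k(x+\delta_ky)|^2\omega(y)\,dy .$$
The Cauchy–Schwarz inequality applied to $u_k=\phi_k*u_k$ gives $u_k^2\le Ce_k$.

Let $\mathcal E(v)(x)=\sum_ic_i\int(v(x+t\mathbf e_i)-v(x))^2\nu_i(dt)$, where $\mathbf e_i$ is the $i$-th basis vector. We claim that, for some $q\in(0,1/2]$,
$$\omega_k*\mathcal E(u_k)\ge2q\,2^ke_k,\qquad k\ge1. \tag{9}$$

The smooth functions $m_i(\xi)=\int_{1\le|t|\le2}(1-e^{it\xi_i})\nu_i(dt)$ have no common zero except $\xi=0$. So there are Schwartz kernels $\phi^i$ with $\sum_i\widehat{\phi^i}m_i=1$ on the support of $\widehat\varphi$. Let $v_i$ be the result of applying the multiplier $m_i(\delta_k\xi)$ to $u_k$. Then $u_k=\sum_i\phi_k^i*v_i$.

Scaling, Cauchy–Schwarz and $c_i\ge1$ give $2^kv_i^2\le C\mathcal E(u_k)$. Thus $2^ku_k^2\le C\sum_i|\phi^i|_k*\mathcal E(u_k)$. Since $\omega*|\phi^i|\le C\omega$, inequality (9) follows.

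**Step 3. Commutators.** Let $\mathcal D=b\cdot\nabla+\frac12a:\nabla^2$, and let $\mathcal D_x$ be this operator with coefficients frozen at $x$. Fix $y$, and put $x'=x+\delta_ky$ and $v(x)=u_k(x')$. Then
$$(\lambda-\mathcal L)v(x)=f_k(x')+\sum_lr_{kl},\qquad r_{kl}=\Delta_k[(\mathcal D-\mathcal D_x)u_l](x').$$

Put $\rho_i=\max(\kappa_i-1,1/2)$. Under either condition of Theorem 1, $b_i$ depends only on coordinates with $\kappa_j\ge\rho_i$. Consequently
$$|b_i(x+\delta_kz)-b_i(x)|\le C\eta2^{-k\rho_i}|z|,\qquad \kappa_i-\rho_i\le1. \tag{10}$$
If $a$ is constant, it contributes nothing to $r_{kl}$. We may therefore assume $2(\overline\kappa-\underline\kappa)\le1$ whenever we estimate a term containing $a$.

*Distant frequencies.* Let $|k-l|\ge6$ and $j=\max(k,l)-6$. Since all $\kappa_i>1/2$, the Fourier supports show that
$$r_{kl}=\Delta_k\big(\tilde b\cdot\nabla u_l+\tfrac12\tilde a:\nabla^2u_l\big)(x'),\qquad \tilde b=b-\Pi_jb,\quad\tilde a=a-\Pi_ja .$$
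By (10), Taylor's formula and the evenness of $\chi$,
$$|\tilde b_i|\le C\eta2^{-j\rho_i},\qquad|\nabla\tilde b|\le C\eta,\qquad|\nabla^r\tilde a|\le C\eta2^{-(2-r)j\underline\kappa}\quad(r=0,1,2).$$
For $l\le k-6$, the derivative bounds of Step 1 give
$$|r_{kl}|\le C\eta\Big(\sum_i2^{l\kappa_i-k\rho_i}+2^{2l\overline\kappa-2k\underline\kappa}\Big)\mathcal M^2u_l(x')\le C\eta2^{-(k-l)/2}2^l\mathcal M^2u_l(x').$$
For $l\ge k+6$, integrate by parts to remove all derivatives from $u_l$. This gives
$$|r_{kl}|\le C\eta\Big(1+\sum_i2^{k\kappa_i-l\rho_i}+2^{2k\overline\kappa-2l\underline\kappa}\Big)\mathcal Mu_l(x')\le C\eta2^k\mathcal Mu_l(x').$$

*Neighbouring frequencies.* For $|k-l|\le5$, write
$$r_{kl}=\int\varphi(y-z)[(\mathcal D-\mathcal D_x)u_l](x+\delta_kz)\,dz .$$
Since $\partial a=(\partial\Lambda)\Lambda+\Lambda\,\partial\Lambda$, every symmetric matrix $H$ satisfies
$$|(a(x+\delta_kz)-a(x)):H|\le C\sqrt\eta\,2^{-k\underline\kappa}|z|\,|\Lambda(x)H|+C\eta2^{-2k\underline\kappa}|z|^2|H| .$$
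Take $H=\nabla^2u_l(x+\delta_kz)$. By (10) and Step 1, the drift and the last term contribute at most $C\eta\langle y\rangle^22^l\mathcal M^2u_l(x')$.

In the remaining term, place one derivative on the reproducing kernel of $u_l$. This costs $C2^{k\overline\kappa}$, and $2^{k(\overline\kappa-\underline\kappa)}\le2^{k/2}$.

Combining all cases, we obtain
$$|(\lambda-\mathcal L)v(x)|\le C\langle y\rangle^2H_k(x')+C\sqrt\eta\,2^{k/2}\langle y\rangle\Theta_k(x,y), \tag{11}$$
where, for a rapidly decreasing $\Phi\ge0$,
$$H_k=|f_k|+\eta\sum_l2^{-|k-l|/2}2^l\mathcal M^2u_l,$$
$$\Theta_k(x,y)=\sum_{|l-k|\le5}\int\Phi(y-z)|\Lambda(x)\nabla u_l(x+\delta_kz)|\,dz .$$
Step 1 and the bound $\Phi*\omega\le C\omega$ yield
$$\|(H_k)_k\|_{L^p(\ell^2)}\le C\|f\|_p+C\eta\mathcal N,\qquad\int\Theta_k^2\,\omega\,dy\le C\sum_{|l-k|\le5}d_l. \tag{12}$$

**Step 4. A pointwise inequality.** We have the identity
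$$(2\lambda-\mathcal L)v^2+|\Lambda\nabla v|^2+\mathcal E(v)=2v(\lambda-\mathcal L)v .$$
Integrate it against $\omega(y)\,dy$, and apply (9), (11), (12) and Young's inequality. For $k=0$, use $2\lambda\ge1+2q$ in place of (9). With $\tilde\omega=\langle y\rangle^{-2n}$ and $h_k=H_k^2+\sqrt\eta\,4^ku_k^2$, the result is
$$(1+q2^k-\mathcal L)e_k+d_k\le C2^{-k}\tilde\omega_k*h_k+C\sqrt\eta\sum_{|l-k|\le5}d_l. \tag{13}$$

Let $P_t$ be the Markov semigroup of $\mathcal L$ and $R_\mu$ its resolvent. Define the positive operators
$$T_k=\sum_{j=0}^k4^{j-k}R_{1+q2^j}.$$
Since $e_k\ge0$, we have $T_k(1+q2^k-\mathcal L)e_k\ge e_k$. Since $R_\mu$ decreases in $\mu$, we also have $\frac14T_k\le T_{k+1}\le\frac54T_k$ on nonnegative functions.

Apply $4^kT_k$ to (13) and sum over $k$. The sum $\sum_k4^kT_kd_k$ is finite because $u$ is smooth. For small $\eta$, it absorbs the terms containing $d_l$ on the right. Thus
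$$\sum_k4^ku_k^2\le C\sum_k2^kT_k(\tilde\omega_k*h_k). \tag{14}$$

**Step 5. Duality.** Since $|\mathcal L^*1|\le C\eta\le1$, the operators $e^{-t}P_t$ and their adjoints are positive contractions on $L^1$ and $L^\infty$. Let $r$ be the exponent conjugate to $p/2$, and let $0\le F\in L^r$. The Hopf–Dunford–Schwartz maximal theorem [18, Ch. VIII.7] shows that $F^*=\sup_{\mu>0}\mu R^*_{1+\mu}F$ satisfies $\|F^*\|_r\le C\|F\|_r$.

By the definition of $T_k$, we have $2^kT_k^*F\le(2/q)F^*$. Testing (14) against $F$ gives
$$\int F\sum_k4^ku_k^2\le C\int(\mathcal MF^*)\sum_kh_k\le C\|F\|_r\big(\|f\|_p^2+\sqrt\eta\,\mathcal N^2\big).$$
Hence $\mathcal N^2\le C\|f\|_p^2+C\sqrt\eta\,\mathcal N^2$, which proves the theorem for small $\eta$. ∎

## Appendix C. Proof of Theorem 1

Fix $p,\eta,C_*$ as in Theorem 5, decreasing $\eta$ if necessary. We may take $\Lambda=a^{1/2}$. Let $\lambda\ge1$ and $f\in C_c^\infty$.

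**Step 1. Approximate solutions.** Let $\mathcal L^0$ satisfy Assumptions 1 and 2, with constants $c_i^0$. We construct $u^\epsilon\in C_b^\infty$ such that
$$\|(\lambda-\mathcal L^0)u^\epsilon-f\|_\infty\to0,\qquad\|u^\epsilon\|_\infty+\sum_i\|A_iu^\epsilon\|_p\le C_*\|f\|_p. \tag{15}$$

Mollify $b$ and $a$ with an even probability kernel at scale $\epsilon$, and add $\epsilon^2I$ to the diffusion matrix. The resulting $b^\epsilon,a^\epsilon$ satisfy the hypotheses of Theorem 5, with $|b^\epsilon-b|\le C\epsilon$ and $|a^\epsilon-a|\le C\epsilon^2$. Let $u^\epsilon$ be the corresponding $\lambda$-resolvent of $f$. The $A_i$ have order below two, so elliptic regularity places $u^\epsilon$ in every $W^{m,p}$. Theorem 5 gives the second part of (15).

Put $\Lambda^\epsilon=(a^\epsilon)^{1/2}\ge\epsilon I$. Differentiating $(\Lambda^\epsilon)^2=a^\epsilon$ twice gives $|\nabla^2\Lambda^\epsilon|\le C/\epsilon$. Also $|\nabla^2b^\epsilon|\le C/\epsilon$.

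The jumps are additive, so they do not appear in the variational equations of the flow $X_t$. For small $\eta$, Itô's formula and Gronwall's lemma give
$$\mathbb E|\nabla X_t|^4\le Ce^{C\eta t},\qquad\mathbb E|\nabla^2X_t|^2\le C\epsilon^{-2}e^t .$$
Thus $|\nabla u^\epsilon|\le C_f$ and $|\nabla^2u^\epsilon|\le C_f/\epsilon$. The error in (15) is therefore $O(\epsilon)$.

By Itô's formula, (15) also bounds the resolvent of $\mathcal L^0$ from $L^p$ to $L^\infty$, uniformly in the constants $c_i^0\ge1$.

**Step 2. Occupation densities.** Now let the $c_i\ge1$ be continuous, with $|c_i-c_i^0|\le1/(2C_*)$. For a solution $x$, put
$$V(f)=\mathbb E\int_0^\infty e^{-\lambda t}f(x(t))\,dt .$$
Let $t_m=j/m$ for $t\in(j/m,(j+1)/m]$. On the same probability space, solve the Lipschitz equation
$$dx^m=b(x^m)\,dt+\Lambda(x^m)\,dB+\sigma(x(t_m))\,dL,\qquad x^m(0)=x(0).$$
Dominated convergence for stochastic integrals and stability of Lipschitz equations [19, Chs. IV–V] give $x^m\to x$, locally uniformly in probability.

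On each grid interval, conditionally on the past, $x^m$ has constant intensities. By Step 1, its occupation functional $V^m$ has a finite norm $\|V^m\|$ on $L^p$. Itô's formula for $u^\epsilon(x^m)$ and (15) give, as $\epsilon\to0$,
$$|V^m(f)|\le\big(C_*+\tfrac12\|V^m\|\big)\|f\|_p .$$
Hence $\|V^m\|\le2C_*$. Letting $m\to\infty$ gives $\|V\|\le2C_*$.

**Step 3. Uniqueness for small oscillation.** For two solutions with the same initial law, Itô's formula gives
$$(V-V')(f)=\sum_i(V-V')\big((c_i-c_i^0)A_iu^\epsilon\big)+o(1).$$
Thus $\|V-V'\|\le\frac12\|V-V'\|<\infty$, so $V=V'$ for all $\lambda\ge1$. By Laplace inversion and right continuity, the one-dimensional distributions agree. Uniqueness in law follows.

**Step 4. Localization.** Fix $z$. Compose $b$ and $a$ with a coordinatewise $C_b^\infty$ map that is the identity near $z$. This makes $b$, $\nabla b$, $a$ and $\nabla^2a$ bounded, and it preserves the conditions of the theorem.

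Next replace $x_i(t)$ by $K^{\gamma_i}x_i(t/K)$, where $\gamma_i=\overline\kappa+\kappa_i/2$. This multiplies $\partial_jb_i$, $\partial_k\partial_la_{ij}$ and $c_i$ by, respectively,
$$K^{\gamma_i-\gamma_j-1},\qquad K^{\gamma_i+\gamma_j-\gamma_k-\gamma_l-1},\qquad K^{\alpha_i\gamma_i-1}.$$
The first two factors are at most $K^{-1/2}$ whenever the derivative in question is not identically zero. The third is at least $K^{1/2}$. For large $K$, Assumption 2 holds and $c_i\ge2$ at the image of $z$.

By continuity, we can change the $c_i$ outside a small neighbourhood so that Steps 2 and 3 apply. Localization now proves the theorem for bounded coefficients. In general, coordinatewise truncation gives uniqueness up to the exit time of every cube, and we let the cube increase to $\mathbb R^n$. ∎

## Appendix D. Proof of Theorem 2

We use Section 3.2 and Example 1. The positive numbers $\theta$ and $\epsilon$ are fixed, small enough for the finitely many exponent inequalities below.

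**Step 1. Estimates at one scale.** We claim that there is $\delta>0$ such that, for small $r$ and $|W_0|\le r$, the following holds with probability at least $1-Cr^\delta$:
$$\sup_{t\le r^{\alpha-\epsilon}}|W_t|\le r^{1-2\epsilon/\alpha},\qquad\sup_{t\le r^{\alpha-\epsilon}}|N_t|\le r^{D+3\gamma},\qquad J_{r^{\alpha+\epsilon}}\ge r^{D+\gamma/4}. \tag{16}$$

Put $T=r^{\alpha-\epsilon}$ and $R=r^{1-2\epsilon/\alpha}$. The first bound follows from (7). So does $\sup_{t\le T}|L_{1,t}|\le\frac12r^{D+3\gamma}$, because $D+4\gamma\le\alpha\kappa_1$.

Let $b_R=b_11_{[-R,R]}$ and $I_t=\int_0^tb_R(W_v)\,dv$. Integration by parts shows that $b_R$ has a primitive bounded by $CR^{\mu+1+m}$. By (7), for every $w$,
$$|\mathbb E_wb_R(W_t)|\le CR^\mu\min(1,R^{1+m}t^{-1/\alpha})\le CR^\mu\big(R^{\alpha(1+m)}/t\big)^{1/2}.$$
Set $\vartheta=(R^{\alpha(1+m)}/T)^{1/2}\le1$. Then $|\mathbb E[I_T-I_t\mid\mathcal F_t]|\le CR^\mu T\vartheta$, and so
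$$\mathbb EI_T^2=2\mathbb E\int_0^Tb_R(W_t)\,\mathbb E[I_T-I_t\mid\mathcal F_t]\,dt\le CR^{2\mu}T^2\vartheta .$$
Doob's inequality for $\mathbb E[I_T\mid\mathcal F_t]$ gives
$$\Big\|\sup_{t\le T}|I_t|\Big\|_2\le CR^\mu T\vartheta^{1/2}\le Cr^{D+4\gamma-O(\epsilon)} .$$
Chebyshev's inequality now gives the second bound in (16).

For the third bound, let $E$ consist of those $|w|\le R$ for which $|w|<r^{1+4\epsilon/\alpha}$ or $|\sin(|w|^{-m})|<r^{4\epsilon/\alpha}$. The substitution $v=|w|^{-m}$ shows that $|E|\le CRr^{4\epsilon/\alpha}$. By (7),
$$\mathbb P(W_t\in E)\le Cr^{\epsilon/\alpha}\qquad\text{for }t\in[\tfrac12r^{\alpha+\epsilon},r^{\alpha+\epsilon}].$$
By Markov's inequality, $W$ spends at least half of this interval outside $E$, except with probability $Cr^{\epsilon/\alpha}$. On $[-R,R]\setminus E$ we have $|b_1|\ge r^{\mu+O(\epsilon)}$. Hence
$$J_{r^{\alpha+\epsilon}}\ge\tfrac14r^{D+\theta\mu+O(\epsilon)}\ge r^{D+\gamma/4}.$$

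**Step 2. Leaving the origin.** Start at $(0,0)$. By the Borel–Cantelli lemma, (16) holds for all small dyadic $r$. Given a small $t$, choose such an $r$ with $r^\alpha\le t<(2r)^\alpha$. Put $\phi=J^{1/(1-3\theta)}$. Then
$$\phi_t\ge r^{D+\gamma/2},\qquad |N_t|+|W_t|^{D+\gamma}\le2r^{D+3\gamma/4}=o(\phi_t).$$
Therefore, for small $t$,
$$G(N_t+\phi_t,W_t)\ge\tfrac14\phi_t^{2\theta}\ge\frac{\phi_t^{3\theta}}{1-3\theta}.$$
Since $d\phi=(1-3\theta)^{-1}\phi^{3\theta}dJ$, the function $N+\phi$ is a subsolution of (5) near time zero. In the same way, $N-\phi$ is a supersolution. Thus
$$Y_t^-\le N_t-\phi_t<0<N_t+\phi_t\le Y_t^+$$
for small $t>0$. This proves assertion 1).

**Step 3. Entering the origin.** Assume $\alpha>1$. For small $r_0$, let
$$\mathcal C=\{(y,w):0<|w|\le r_0,\ |y|\le|w|^{D+2\gamma}\}.$$
Start at $(y,w)\in\mathcal C$. Put $r=|w|$ and $\tau=\inf\{t:|W_t|\le r/2\}$. After decreasing $\delta$, with probability at least $1-Cr^\delta$ we have both (16) and
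$$r^{\alpha+\epsilon}\le\tau\le r^{\alpha-\epsilon},\qquad|W_\tau|\ge r^{1+2\epsilon}. \tag{17}$$
Indeed, the bounds on $\tau$ follow from (7), (8) and scaling. Before $\tau$, jumps into $(-r^{1+2\epsilon},r^{1+2\epsilon})$ occur at rate at most $Cr^{2\epsilon-\alpha}$. So such a jump occurs by time $r^{\alpha-\epsilon}$ with probability at most $Cr^\epsilon$.

Work on this event. Let $Y$ be any solution of (5), and put $V=Y-N$ and $\varrho=r^{D+3\gamma}$. Suppose $t<\tau$ and $2\varrho\le|V_t|\le2r^{D+2\gamma}$. Then $Y_t$ has the sign of $V_t$, and both $|Y_t|$ and $|W_t|^{D+\gamma}-|Y_t|$ are at least $\varrho$. Hence $d|V|\le-\frac12\varrho^{2\theta}dJ$ at such times. By (16) and (17),
$$|V_\tau|\le\max\big(2\varrho,\ |y|-\tfrac12\varrho^{2\theta}r^{D+\gamma/4}\big)=2\varrho .$$
Consequently $|Y_\tau|\le3\varrho\le|W_\tau|^{D+2\gamma}$. The process is again in $\mathcal C$, and $|W|$ has at least halved.

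Iterate this step. For small $r_0$, all steps succeed with probability at least $1-C\sum_j(2^{-j}r_0)^\delta\ge1/2$. Their durations are then summable. By quasi-left-continuity of $L$, every solution is at the origin at the limiting stopping time, which depends only on $W$.

Now take an arbitrary starting point. Every solution satisfies $|Y_t-Y_0-L_{1,t}|\le2t$. The set $\mathcal C$ contains a ball. By the positivity of the stable densities, for small $t$ there is an event of positive probability on which all solutions lie in one translate $\mathcal C+(4j,0)$.

By periodicity, $Y^+$ and $Y^-$ then reach its tip together with positive probability. They separate there by Step 2. Since $Y^+\ge Y^-$ at all times, their laws differ. The time change is invertible, so assertion 2) follows.

**Step 4. Smooth approximation.** Replace $G$ by $G_j^\pm$ in (4). For large $j$, the resulting equations are well posed, because undoing the time change gives a Lipschitz equation (5). Their solutions converge in law to $x^\pm$ by Section 3.2.

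Approximate each of their intensities uniformly by smooth ones. By uniqueness and the tightness statement in Appendix A, the corresponding solutions converge. A diagonal sequence proves assertion 3). ∎

## Appendix E. Proof of Theorem 3

Consider two auxiliary systems started at the origin. They are obtained from Example 2 by replacing $g$ with $0$ and with
$$g^0=\sum_kk^{-1}\zeta_k(S)\psi_k(Z),$$
respectively. In both, $(x_3,x_4)$ solves a closed equation, and we take a solution independent of $(B,L_1,L_2)$. We show that each auxiliary process solves the original equation for a positive time.

**Step 1. The stages.** In both systems $c_3+c_4=2$, so $S$ is a $1/2$-stable subordinator. Put $t_k=k^{-2}r_k^{1/2}$. Appendix A, (6) and the Borel–Cantelli lemma show that, almost surely, the following hold for all large $k$:

- $\zeta_k(S_t)=0$ unless $s_k^{1/2}\le t\le k^2r_k^{1/2}$;
- $S_t\in[2r_{k+1},r_k/2]$ for $t_k\le t\le3t_k$;
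- $|L_{1,t}|,|L_{2,t}|\le r_k^Q$ for $t\le k^2r_k^{1/2}$.

**Step 2. The unbiased system.** Here $Z$ is symmetric and $1/2$-stable. For $t\ge s_k^{1/2}$, its density modulo $s_k$ is at most $C/s_k$, by (7). So $\mathbb P(d_k(Z_t)\le5\ell_k)\le C\ell_k/s_k$.

After a visit to $\{d_k\le4\ell_k\}$, the expected time spent in $\{d_k\le5\ell_k\}$ during the next $\ell_k^{1/2}$ units is at least $c\ell_k^{1/2}$. The probability of such a visit during $[s_k^{1/2},k^2r_k^{1/2}]$ is therefore at most
$$Ck^2r_k^{1/2}\ell_k^{1/2}/s_k=Ck^{-2}.$$
This is summable. Almost surely, for all small $t$, we thus have $\Lambda(x(t))=0$ and $x_i(t)=L_{i,t}$ for $i=1,2$. By Step 1, $g(x(t))=0$ for these $t$.

**Step 3. The biased system finds the support of $f_k$.** Let $\tau$ be the first time after $t_k$ at which $d_k(Z)\le\ell_k$ or $S\notin[2r_{k+1},r_k/2]$. It has finite mean. On $[t_k,\tau)$, the jump kernel of $Z$ is a constant multiple of
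$$(1+k^{-1}\psi_k(Z)\operatorname{sgn}y)|y|^{-3/2}.$$

The integrals
$$I_\pm(\rho)=\int_0^\infty(|1\pm y|^{-\rho}-1)y^{-3/2}dy$$
are smooth in $\rho\in(0,1)$, and direct integration gives $I_\pm(1/2)=\mp2$. So, for $\rho=1/2-c_0/k$ with a small fixed $c_0>0$,
$$(1-k^{-1})I_+(\rho)+(1+k^{-1})I_-(\rho)\ge3/k .$$

Put $\ell'=k^{-3}\ell_k$ and $H(Z)=\max(|Z|,\ell')^{-\rho}$. For $|Z|\ge\ell_k$, the truncation at $\ell'$ changes the generator applied to $|Z|^{-\rho}$ by at most
$$C\ell'^{\,1-\rho}|Z|^{-3/2}\le Ck^{-3/2}|Z|^{-\rho-1/2}.$$
Hence, for large $k$, the generator applied to $H$ is at least $\lambda H$ on $\ell_k\le|Z|\le s_k/4$, where $\lambda=ck^{-1}s_k^{-1/2}$.

Suppose $t_k\le t<\tau$ and $|Z_t|\le s_k/32$. Stop the submartingale $e^{-\lambda v}H(Z_{t+v})$ at $\tau$ or on leaving $[-s_k/4,s_k/4]$. This gives
$$(s_k/32)^{-\rho}\le\ell'^{-\rho}\,\mathbb E[e^{-\lambda(\tau-t)}\mid\mathcal F_t]+(s_k/4)^{-\rho}.$$
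The same bound holds near each lattice point, and also at stopping times. From any position, $Z$ jumps into $\{d_k\le s_k/32\}$ at a rate at least $c's_k^{-1/2}\ge\lambda$. Therefore, for $t\ge t_k$,
$$\mathbb E[e^{-\lambda(\tau-t)};\,\tau>t]\ge\pi_k\,\mathbb P(\tau>t),\qquad\pi_k=c(\ell'/s_k)^\rho .$$
Integrating over $t\ge t_k$ gives $\mathbb E(\tau-t_k)\le1/(\pi_k\lambda)$. Thus
$$\mathbb P(\tau>2t_k)\le\frac1{\pi_k\lambda t_k}\le Ck^9r_k^{2mc_0/k},$$
which is summable. By Step 1, almost surely $\tau\le2t_k$ and $d_k(Z_\tau)\le\ell_k$ for all large $k$.

The increments of $Z$ are bounded in modulus by those of $S$. By (7), except with probability $Ck^{-2}$, the process $Z$ moves by at most $\ell_k$ during the time $k^{-2}\ell_k^{1/2}$ after $\tau$. Hence, almost surely, for all large $k$,
$$\int_0^\infty f_k(x(t))^2dt\ge k^{-4}\ell_k^{5/2}. \tag{18}$$

**Step 4. The bias sustains itself.** While $S\in(r_{k+1},r_k)$, the Brownian integral in the coordinate $x_{\iota(k+1)}$ is constant. Conditionally on $(x_3,x_4)$, this constant is a centred Gaussian variable. By (18), for all large $k$ its standard deviation is at least
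$$(k+1)^{-2}\ell_{k+1}^{5/4}=(k+1)^{-12}r_k^{\frac54(1+m)(1+4m)} .$$
By (6) and the Borel–Cantelli lemma, its modulus exceeds $3r_k^Q$ for all large $k$. Step 1 then gives $|x_{\iota(k+1)}|\ge2r_k^Q$ whenever $\zeta_k(S)\ne0$. Hence $g(x(t))=g^0(x(t))$ for all small $t$.

Each auxiliary process thus solves the original martingale problem up to a strictly positive stopping time. Continue both to solutions for all times. For the first, $\int_0^t\operatorname{tr}a(x(v))\,dv=0$ for all small $t$. For the second, this integral is positive for every $t>0$, by (18) and Step 1. The two laws are mutually singular. ∎

## Appendix F. Proof of Corollary 4

We first check that every solution with bounded coefficients satisfies (2), whether or not it is unique. For $F\in C_b^2$, the martingale property and right continuity give
$$t^{-1}\big(\mathbb EF(x(t))-F(z)\big)\to\mathcal LF(z).$$
Each test function in (2) is bounded and smooth near $z$. Its discontinuities are null for the jump measure at $z$. It can therefore be enclosed between two $C_b^2$ functions that agree with it near $z$ and whose generators at $z$ are arbitrarily close. This proves (2).

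The first formula in (2) determines $\alpha_i$, $\beta_i$ and $\sigma_i$. The other two then determine $b$ and $a$. Determinacy is thus equivalent to uniqueness in law from every point.

Assertion 1) follows from Theorems 1 and 3. Assertion 2) follows from Theorem 1 and from Theorem 2 with $s=1$. For the latter, use two coordinates that realize the gap, and let the others be independent stable processes. Assertion 3) follows from uniqueness and the tightness statement in Appendix A. ∎
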